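\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\inte}{\mathrm{int}\:}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[A short proof of stability]{A short proof of the stability of a convex feasibility problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Given two closed convex sets $A$ and $B$ in a normed space, one looks
for a common point or, failing that, for a pair of points at minimal
distance. De Bernardi, Miglierina and Molho proved that this problem is
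stable under Attouch-Wets perturbations when $B$ misses the interior of
$A$ and $A$ is a body that is locally uniformly rotund at a solution.

We give a short self-contained proof of their theorem, based on one
elementary inequality between distance functions. It uses no linear
functionals, needs no preliminary bound on the perturbed solutions, and
treats intersecting and disjoint sets together. The same method yields
their finite-dimensional theorem and a rate of convergence.
\end{abstract}

\maketitle

\section{Introduction}

The 2-sets convex feasibility problem asks for a point common to two
closed convex subsets $A$ and $B$ of a normed space. When there is none,
it asks for a pair of points realizing $\dist(A,B)$. Algorithms and
applications are surveyed in \cite{BB96}. Since the sets are often known
only approximately, one would like the solutions $(a_n,b_n)$ for
approximating sets $A_n$ and $B_n$ to approach a solution for $A$ and $B$.

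De Bernardi, Miglierina and Molho \cite{DMM} found conditions under which
this happens. Their main result \cite[Theorem~4.5]{DMM} states that
$a_n\to a$ in norm if the sets converge in the Attouch-Wets sense, $B$
misses the interior of $A$, and the solution $a$ is a locally uniformly
rotund (LUR) point of $A$. Their proof separates the sets by the
Hahn-Banach theorem and shows that the separating functional strongly
exposes $a$ and has bounded slices \cite[Lemma~4.3]{DMM}. It then bounds
$\{a_n\}$ and $\{b_n\}$ by means of an estimate for the points where two
segments cross a sphere \cite[Lemma~4.4]{DMM}. The argument is carried
out once for intersecting sets and once for disjoint sets. Their
finite-dimensional result \cite[Theorem~3.5]{DMM} has a separate proof,
by asymptotic cones. (We refer throughout to the arXiv versions of
\cite{DM21,DM22,DMM}.)

Later work \cite{DM21,DM22,BDDM} concerns perturbed alternating
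projections in Hilbert spaces and the regular pairs of Bauschke and
Borwein \cite{BB93}. There, too, LUR points are handled by separation and
strong exposure; see \cite[Corollary~3.5]{DM21} and
\cite[Proposition~4.15 and Corollary~4.18]{DM22}. Another route goes
through the stability of well-posed convex minimization problems,
established by Beer and Lucchetti \cite{BL}. It is pointed out in
\cite[Remarks~3.6 and~4.6]{DMM}, with the caveat that checking
well-posedness calls for techniques like those of the direct proof.

Our aim is to show that these techniques can be avoided. We work with
the convex Lipschitz function $f=2\,\dist(\cdot,A)+\dist(\cdot,B)$ and
observe that, when $B$ misses the interior of $A$,
$$f(x)\geq\dist(A,B)+\dist(x,\partial A)\quad\text{for every }x.$$
Thus points where $f$ is almost minimal are close to $\partial A$. By
convexity so are their midpoints, and this is precisely the situation
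that the definition of an LUR point controls. The inequality replaces
separation, strong exposure, slices and the distinction between the two
cases. Moreover, the points $b_n$ drop out of the argument, so there is
only one segment to shorten and no sphere estimate is needed.

The other ingredients are standard. Replacing a constraint by a multiple
of a distance function is exact penalization
\cite[Proposition~2.4.3]{Clarke}. Deducing stability from the behaviour
of minimizing sequences is the scheme of \cite{BL}. Moving a point along
a segment into a bounded set is a common convexity device, used in
\cite{DMM} and in \cite[Proposition~3.2]{DM22}, and a segment crossing
$\partial A$ also appears in the proof of \cite[Lemma~4.3]{DMM}. No
result of these works is assumed below.

Section~\ref{prel} fixes the notation and introduces the function $f$.
Section~\ref{finite} deals with finite-dimensional spaces.
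Section~\ref{infinite}, which does not depend on Section~\ref{finite},
contains the proof of the main theorem. In Section~\ref{final} we read
off a rate of convergence and test it on an example.

\section{Notations and preliminaries}\label{prel}

Let $X$ be a real normed space and $B_X$ its closed unit ball. We write
$[x,y]$ for the closed segment joining $x$ and $y$, and $\inte A$ and
$\partial A$ for the interior and the boundary of a set $A$. For nonempty
sets $A,B\subset X$, put
$$\dist(x,A)=\inf_{a\in A}\|x-a\|,\qquad
\dist(A,B)=\inf_{a\in A}\dist(a,B),$$
$$\m(A,B)=\{a\in A;\ \dist(a,B)=\dist(A,B)\}.$$
The function $\dist(\cdot,A)$ is $1$-Lipschitz, and it is convex if $A$ is.

\subsection*{Convergence of sets}

For nonempty closed sets $C,D\subset X$ and $N\in\N$, let
$$h_N(C,D)=\max\Bigl\{\sup_{x\in C\cap NB_X}\dist(x,D),\
\sup_{x\in D\cap NB_X}\dist(x,C)\Bigr\},$$
where a supremum over the empty set is $0$.

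\begin{definition}
Let $C$ and $C_n$ ($n\in\N$) be nonempty closed sets in $X$.
\begin{enumerate}
\item[(i)] $C_n\to C$ in the \emph{Attouch-Wets} sense if
$h_N(C_n,C)\to0$ for each $N\in\N$.
\item[(ii)] $C_n\to C$ in the \emph{Kuratowski-Painlev\'e} sense if
$\dist(x,C_n)\to0$ for each $x\in C$, and $C$ contains every cluster
point of every sequence $\{x_n\}$ with $x_n\in C_n$.
\end{enumerate}
\end{definition}

In finite dimension, (ii) implies (i). Indeed, if (i) fails, there are
$\epsilon>0$, indices $n_1<n_2<\dots$ and a bounded sequence $\{x_k\}$
such that either $x_k\in C$ and $\dist(x_k,C_{n_k})\geq\epsilon$ for all
$k$, or $x_k\in C_{n_k}$ and $\dist(x_k,C)\geq\epsilon$ for all $k$. A
cluster point of $\{x_k\}$ then violates (ii).

Set convergence enters our proofs only through the next textbook fact
(see \cite[Theorem~8.2.14]{Luc}), whose proof we recall.

\begin{fact}\label{unif}
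If $C_n\to C$ in the Attouch-Wets sense, then
$\dist(\cdot,C_n)\to\dist(\cdot,C)$ uniformly on bounded sets.
\end{fact}

\begin{proof}
Take $c\in C$ and any integer $N>\|c\|$. Since $\dist(c,C_n)\to0$, for
large $n$ both $C$ and $C_n$ meet $NB_X$. Their distances from any
$x\in NB_X$ are then at most $2N$, so these distances do not change if
we discard the points outside $3NB_X$. By the triangle inequality,
$|\dist(x,C_n)-\dist(x,C)|\leq h_{3N}(C_n,C)$ for all $x\in NB_X$.
\end{proof}

\subsection*{A penalty function}

From now on, $A,B,A_n,B_n$ ($n\in\N$) are nonempty closed convex subsets
of $X$, $d=\dist(A,B)$, and
$$f(x)=2\,\dist(x,A)+\dist(x,B),\qquad
f_n(x)=2\,\dist(x,A_n)+\dist(x,B_n).$$
These functions are convex and $3$-Lipschitz. Since
$\dist(x,A)+\dist(x,B)\geq d$, we have
\begin{equation}\label{basic}
f(x)\geq d+\dist(x,A)\qquad(x\in X).
\end{equation}
Hence $f\geq d$, with equality exactly on $\m(A,B)$. In the same way,
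the points of $\m(A_n,B_n)$ minimize $f_n$ over $X$.

\begin{lemma}\label{segment}
Let $A_n\to A$ and $B_n\to B$ in the Attouch-Wets sense, and let
$a\in\m(A,B)$ and $a_n\in\m(A_n,B_n)$. Then $f(u_n)\to d$ for every
bounded sequence $\{u_n\}$ with $u_n\in[a,a_n]$.
\end{lemma}

\begin{proof}
As $a_n$ minimizes the convex function $f_n$, we have
$f_n(u_n)\leq f_n(a)$. By Fact~\ref{unif}, $f_n\to f$ uniformly on
bounded sets, and so
\[
d\leq f(u_n)\leq f_n(a)+|f(u_n)-f_n(u_n)|\longrightarrow f(a)=d.\qedhere
\]
\end{proof}

\section{Stability of minimal distance points: the finite-dimensional case}\label{finite}

Lemma~\ref{segment} and compactness are enough to prove
\cite[Theorem~3.5]{DMM}.

\begin{theorem}[De Bernardi, Miglierina and Molho]\label{thmfinite}
Let $X$ be finite-dimensional, let $A_n\to A$ and $B_n\to B$ in the
Kuratowski-Painlev\'e sense, and let $\m(A,B)$ be nonempty and bounded.
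If $a_n\in A_n$ and $b_n\in B_n$ satisfy $\|a_n-b_n\|=\dist(A_n,B_n)$,
then $\{a_n\}$ is bounded and all its cluster points lie in $\m(A,B)$.
In particular, a subsequence converges to a point of $\m(A,B)$, and
$a_n\to a$ if $\m(A,B)=\{a\}$.
\end{theorem}

\begin{proof}
Fix $a\in\m(A,B)$ and a number $R$ greater than the diameter of
$\m(A,B)$. Let $u_n$ be the point of $[a,a_n]$ with
$\|u_n-a\|=\min\{R,\|a_n-a\|\}$. The sets also converge in the
Attouch-Wets sense, so $f(u_n)\to d$ by Lemma~\ref{segment}. Thus every
cluster point of $\{u_n\}$ lies in $\m(A,B)$. By compactness,
$\|u_n-a\|=R$ can hold only for finitely many $n$, and for all other $n$
we have $u_n=a_n$.
\end{proof}

\section{Stability of minimal distance points: the infinite-dimensional case}\label{infinite}

Here $X$ is an arbitrary normed space, possibly incomplete. A
\emph{body} is a closed convex set whose interior is nonempty.

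\begin{definition}[{\cite[Definition~4.2]{DMM}}]\label{lur}
A boundary point $a$ of a body $A$ is an \emph{LUR point} of $A$ if to
each $\epsilon>0$ there corresponds $\delta>0$ such that
$$p\in\partial A,\quad
\dist\bigl(\tfrac{a+p}2,\partial A\bigr)<\delta
\quad\Longrightarrow\quad\|p-a\|<\epsilon.$$
\end{definition}

The key observation is that, when $B$ misses $\inte A$, we may replace
$A$ by $\partial A$ in \eqref{basic}.

\begin{lemma}\label{boundary}
If $(\inte A)\cap B=\emptyset$, then
$$f(x)\geq d+\dist(x,\partial A)\qquad(x\in X).$$
\end{lemma}

\begin{proof}
By connectedness, a segment joining a point of $A$ to a point outside
$\inte A$ meets $\partial A$. For $x\notin A$ this gives
$\dist(x,A)\geq\dist(x,\partial A)$, and \eqref{basic} applies. For
$x\in A$ and $y\in B$ it gives a point $p\in[x,y]\cap\partial A$, whence
$$\|x-y\|=\|x-p\|+\|p-y\|\geq\dist(x,\partial A)+d.$$
The infimum of the left-hand side over $y\in B$ is $f(x)$.
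\end{proof}

We can now prove the main theorem, \cite[Theorem~4.5]{DMM}.

\begin{theorem}[De Bernardi, Miglierina and Molho]\label{main}
Let $A,B,A_n,B_n$ be nonempty closed convex subsets of a normed space
$X$, with $A_n\to A$ and $B_n\to B$ in the Attouch-Wets sense. Assume
that $A$ is a body, that $a\in\partial A$ is an LUR point of $A$, and
that either
\begin{enumerate}
\item[(i)] $A\cap B=\{a\}$, or
\item[(ii)] $A\cap B=\emptyset$ and $\|a-b\|=\dist(A,B)$ for some $b\in B$.
\end{enumerate}
If $a_n\in A_n$ and $b_n\in B_n$ satisfy $\|a_n-b_n\|=\dist(A_n,B_n)$,
then $\|a_n-a\|\to0$.
\end{theorem}

\begin{proof}
Under either assumption, $a\in\m(A,B)$ and $(\inte A)\cap B=\emptyset$.
Also, $a_n\in\m(A_n,B_n)$. The points
$$u_n=a+\frac{a_n-a}{1+\|a_n-a\|}\in[a,a_n]$$
satisfy $\|u_n-a\|<1$, so $f(u_n)\to d$ by Lemma~\ref{segment}. By
Lemma~\ref{boundary}, there are $p_n\in\partial A$ with
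$\|p_n-u_n\|\to0$. Since $f$ is Lipschitz, $f(p_n)\to d$. Using
Lemma~\ref{boundary} again, together with the convexity of $f$ and
$f(a)=d$, we get
\begin{equation}\label{mid}
\dist\Bigl(\frac{a+p_n}2,\partial A\Bigr)
\leq f\Bigl(\frac{a+p_n}2\Bigr)-d
\leq\frac{f(p_n)-d}2\longrightarrow0.
\end{equation}
As $a$ is an LUR point, $p_n\to a$. Hence $u_n\to a$, and
\[
\|a_n-a\|=\frac{\|u_n-a\|}{1-\|u_n-a\|}\longrightarrow0.\qedhere
\]
\end{proof}

\section{An example and final remarks}\label{final}

The proof gives somewhat more than the statement.

\begin{remark}
Conditions (i) and (ii) of Theorem~\ref{main} served only to ensure that
$a\in\m(A,B)$ and $(\inte A)\cap B=\emptyset$. So $a$ need not have a
nearest point in $B$. Nor need the perturbed problems be solved exactly:
in both theorems it suffices that $a_n\in A_n$, $b_n\in B_n$ and
$\tau_n:=\|a_n-b_n\|-\dist(A_n,B_n)\to0$. Indeed, then
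$f_n(a_n)\leq\|a_n-b_n\|\leq f_n(a)+\tau_n$, and the proof of
Lemma~\ref{segment} goes through with $f_n(u_n)\leq f_n(a)+\tau_n$.
\end{remark}

\begin{remark}\label{rate}
In the setting of Theorem~\ref{main}, put
$$\eta_n=\sup_{\|x-a\|\leq1}|f_n(x)-f(x)|.$$
Let $0<\epsilon\leq1/3$, and let $\delta\in(0,\epsilon]$ correspond to
$\epsilon$ as in Definition~\ref{lur}. Then
$$\eta_n<\delta/4\quad\Longrightarrow\quad\|a_n-a\|<3\epsilon.$$
To see this, note that $f_n(u_n)\leq f_n(a)$ gives
$f(u_n)-d\leq2\eta_n<\delta/2$. We may therefore choose
$p_n\in\partial A$ with $\|p_n-u_n\|<\delta/2$, and then
$f(p_n)-d<2\delta$. The inequalities in \eqref{mid} yield
$\|p_n-a\|<\epsilon$. Thus $\|u_n-a\|<3\epsilon/2\leq1/2$ and
$\|a_n-a\|\leq2\|u_n-a\|<3\epsilon$.
\end{remark}

For a Euclidean ball, this estimate has the correct order.

\begin{example}
Let $A$ be the closed unit ball of a Hilbert space. For
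$a,p\in\partial A$, the parallelogram law gives
$$\dist\bigl(\tfrac{a+p}2,\partial A\bigr)
=1-\sqrt{1-\|p-a\|^2/4}\geq\|p-a\|^2/8.$$
So we can take $\delta=\epsilon^2/8$, and Remark~\ref{rate} yields
$\|a_n-a\|=O(\sqrt{\eta_n})$. Now, in the Euclidean plane, let $a=(0,1)$
and
$$A_n=A,\qquad B=\{(s,t);\ t\geq1\},\qquad
B_n=\{(s,t);\ t\geq1-\tfrac1n\}.$$
Let $a_n=b_n$ be a point of the unit circle with second coordinate
$1-\frac1n$. Then $\eta_n=\frac1n$ and $\|a_n-a\|=\sqrt{2\eta_n}$.
\end{example}

\end{document}
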